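# A-POSTERIORI ERROR ESTIMATES OF DOUBLED ORDER FOR ALMOST ALL CONTROL PROBLEMS WITH FINITE-DIMENSIONAL CONTROL SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-convex elliptic control problems with finitely many controls, the control error is known to be bounded by the residual $r$ of the state and adjoint equations. We show that for almost all data the exponent can be doubled, up to any $\varepsilon>0$, without further residuals. For smooth, strongly monotone problems with box constraints and a fixed nested sequence of Galerkin spaces, the errors in the control and in the reduced Hessian are $O(r^{2-\varepsilon})$ for almost every linear perturbation of the control cost. We then consider the identification of diffusion coefficients on a polygonal partition in the plane, with a source acting in every subdomain. For almost every measurement, a bound of doubled order in the largest error indicator holds on all bisection meshes simultaneously. Consequently, an adaptive method driven only by state and adjoint indicators attains twice the optimal energy rate up to $\varepsilon$, for elements of any degree. The constants are not computable. For exceptional data, no exponent larger than one is possible.

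**Key words.** non-convex optimal control problems, a-posteriori error estimates, sufficient optimality conditions, adaptive finite elements, generic properties

**AMS subject classifications.** 49M25, 49K20, 65N15, 65N50

## 1. Introduction

We consider the minimization of

$$J(y,u)=g(y)+j(u)\tag{P}$$

subject to an elliptic equation $E(y,u)=0$ and to

$$u\in U_{ad}=\{u\in\mathbb R^n:\ u_a\le u\le u_b\},$$

with finite bounds $u_a<u_b$. The model problem is the identification of material parameters, where

$$g(y)=\tfrac12\|y-y_d\|^2_{L^2(\Omega)},\qquad -\operatorname{div}(u\nabla y)=q\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{1.1}$$

Here $u$ is identified with the function that equals $u_i$ on the subdomain $\Omega_i$.

Akindeinde and Wachsmuth [1] showed how to verify that a discrete solution $u_h$ lies near a local solution $\bar u$ satisfying the second-order sufficient condition (SSC). If their test succeeds, then

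$$|\bar u-u_h|\le C\,(r_y+r_p), \tag{1.2}$$

where $r_y$ and $r_p$ are the residuals of the state and adjoint equations. To bound the error in the Hessian they also compute the residuals $r_{z,i}$ of $n$ linearized equations. Their results suggest that the true errors are much smaller than the bounds. In [1, Table 4.1] the smallest eigenvalue of the discrete Hessian agrees to five digits on all meshes, while its error bound ranges from $0.8$ to $0.004$.

Up to quadratic terms, the error in the reduced gradient is the residual tested with the derivatives of state and adjoint state with respect to $u$. One therefore gains a second factor if the discrete space approximates these sensitivities as well as it approximates the state and adjoint state. We ask whether this has to be checked: *do $r_y$ and $r_p$ alone already control the sensitivities, and hence give estimates of doubled order?*

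Earlier estimates of higher order rely on additional information. Rannacher and Vexler [15] prove a-priori estimates under regularity assumptions. Becker and Vexler [3] weight the residuals with the solution of a further dual problem. The closest result is due to Becker, Innerberger and Praetorius [2], who treat linear-quadratic problems. They bound the control error by a product of estimators and prove that an adaptive method attains the sum of two optimal rates. Their method solves and estimates one equation for each parameter and each measurement.

We show that the answer is affirmative for almost all data, but not for all.

1. Under Assumption 1, and for a fixed nested sequence of Galerkin spaces, the errors in control and Hessian are $O((r_y+r_p)^{2-\varepsilon})$ for almost every linear perturbation of $j$ (Theorem 3.2). No spatial regularity is assumed.
2. Adaptive meshes depend on the data and need a different argument. For the planar problem (1.1) under Assumption 2, and for almost every $y_d$, the control error is at most $C\,\#T\,(\max_K\eta_K)^{2-\varepsilon}$ on every bisection mesh $T$ (Theorem 4.5). Here $\eta_K$ are the usual indicators for state and adjoint equation.
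3. In the same setting, marking by these indicators alone gives the rate $2s-\varepsilon$ for the control whenever their optimal rate is $s$ (Theorem 4.7).
4. For some data of (1.1), the exponent one in (1.2) cannot be increased, even on uniform meshes (Proposition 4.8).

The finite dimension of the control space is essential to the proofs. On a small cube of controls, the approximation error is nearly a polynomial in $u$, and a polynomial is rarely much smaller than its derivative. This idea is modelled on Nevanlinna's lemma on the logarithmic derivative and on the use of sublevel sets in metric Diophantine approximation [11]. We know of no earlier application to a-posteriori estimates. Our constants depend on the data in a way that we cannot compute, so the results do not replace the guaranteed test of [1].

### 1.1. The abstract framework

**Assumption 1.** *$Y$ is a real Hilbert space and $O\supset U_{ad}$ is open. The maps $E:Y\times O\to Y^*$, $g:Y\to\mathbb R$ and $j:O\to\mathbb R$ are of class $C^\infty$. There is $c_0>0$ with*

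$$\langle E(y_1,u)-E(y_2,u),y_1-y_2\rangle\ge c_0\|y_1-y_2\|^2\qquad\forall y_1,y_2\in Y,\ u\in U_{ad}.$$

This covers (1.1) in any dimension with measurable $\Omega_i$ and $u_a>0$. It also covers $-\Delta y+u_1y+u_2y^3=q$ with $u_a\ge0$ in up to three dimensions.

For $x=(y,p)\in\mathcal Y:=Y\times Y$ put

$$\mathcal L(x,u)=g(y)+j(u)-\langle E(y,u),p\rangle .$$

The equation $\mathcal L_x(x,u)=0$ consists of the state and the adjoint equation. It has a unique solution $X(u)=(y(u),p(u))$, which is smooth on $U_{ad}$. The reduced functional is $f(u)=\mathcal L(X(u),u)$.

### 1.2. Discretization

Let $Y_h\subset Y$ be finite-dimensional and $\mathcal Y_h=Y_h\times Y_h$. Let $X_h(u)=(y_h(u),p_h(u))\in\mathcal Y_h$ be the Galerkin solution, characterized by the vanishing of

$$R_h(u):=\mathcal L_x(X_h(u),u)\in\mathcal Y^*$$

on $\mathcal Y_h$. The two components of $R_h(u_h)$ are the residuals bounded by $r_y$ and $r_p$ in [1]. The discrete problem is to minimize $f_h(u)=\mathcal L(X_h(u),u)$ over $U_{ad}$.

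**Notational convention.** Constants hidden in $\lesssim$ and $\approx$ may depend on the data and on $\varepsilon\in(0,1)$, but not on the discrete space. For $I\subset\{1,\dots,n\}$, $D_I$ denotes differentiation with respect to $(u_i)_{i\in I}$.

## 2. Generic properties of the reduced problem

### 2.1. Stationary points

The box $U_{ad}$ is the disjoint union of its relatively open faces, including its interior and its vertices. Each face has a set $I$ of free indices.

A point $\bar u\in U_{ad}$ is *stationary* if $f'(\bar u)(u-\bar u)\ge0$ for all $u\in U_{ad}$. Let $I$ belong to the face of $\bar u$. We call $\bar u$ *nondegenerate* if $\partial_if(\bar u)\ne0$ for $i\notin I$ and $D_I^2f(\bar u)$ is invertible. At such a point, SSC means that $D_I^2f(\bar u)$ is positive definite. The next two lemmas are classical, cf. [16].

**Lemma 2.1.** *Let $f_0$ be smooth on $U_{ad}$. For almost every $a\in\mathbb R^n$, the function $f(u)=f_0(u)-a\cdot u$ has only nondegenerate stationary points and a unique global minimizer.*

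*Proof.* A stationary point $\bar u$ in a face $F$ satisfies $a_I=D_If_0(\bar u)$. If $D_I^2f(\bar u)$ is singular, then $a_I$ is a critical value of $D_If_0|_F$, and Sard's theorem applies. If $\partial_if(\bar u)=0$ for some $i\notin I$, then $(a_I,a_i)$ lies in a smooth image of $F$ in a space of higher dimension. Finally, the minimizer is unique wherever the concave function $a\mapsto\min f$ is differentiable. □

**Lemma 2.2.** *Let all stationary points of $f$ be nondegenerate. Then there are finitely many. Let $\tilde f$ be sufficiently close to $f$ in $C^2(U_{ad})$, let $\tilde u$ be stationary for $\tilde f$, and let $\bar u$ be the nearest stationary point of $f$. Then both points lie in the same face,*

$$|\tilde u-\bar u|\approx|D_I(\tilde f-f)(\bar u)|,$$

*and $\tilde u$ satisfies SSC for $\tilde f$ if and only if $\bar u$ does for $f$.*

*Proof.* Suppose first that $\tilde u$ is close to a stationary point $\bar u$. For $i\notin I$, the derivative $\partial_i\tilde f(\tilde u)$ has the sign of $\partial_if(\bar u)$, so $\tilde u_i=\bar u_i$. Moreover $D_I\tilde f(\tilde u)=0=D_If(\bar u)$. Hence $D_I(\tilde f-f)(\bar u)=H(\bar u-\tilde u)_I$, with an averaged Hessian $H$ close to $D_I^2f(\bar u)$. This gives the claims for such $\tilde u$.

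Taking $\tilde f=f$ shows that stationary points are isolated, hence finite in number. By compactness, every stationary point of $\tilde f$ is close to one of them. □

### 2.2. Approximation of derivatives

**Lemma 2.3.** *Let $P$ be a nonzero polynomial of degree at most $\nu\ge1$ with values in a Hilbert space. Let $\omega\subset\mathbb R^m$ be a cube of side $\rho$ and $M=\max_\omega\|P\|$. Then, with $C=C(m,\nu)$,*

$$\max_\omega\|D^lP\|\le C\rho^{-l}M, \tag{2.1}$$

$$|\omega\cap\{\|P\|\le\lambda\}|\le C(\lambda/M)^{1/\nu}|\omega|, \tag{2.2}$$

$$\int_{\omega\cap\{\|P\|\le\lambda\}}\|DP\|\,dt\le C\lambda\rho^{-1}|\omega|. \tag{2.3}$$

*Proof.* For scalar polynomials, (2.1) is Markov's inequality and (2.2) is the Remez inequality of Brudnyi and Ganzburg [5]. The vector case follows by taking inner products with unit vectors.

On a segment parallel to the $i$-th axis, the set $\{\|P\|^2\le\lambda^2\}$ consists of at most $2\nu+1$ intervals. On such an interval of length $\ell>0$, Markov's inequality gives $\|\partial_iP\|\le2\nu^2\lambda/\ell$. Integration yields (2.3). □

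In the next two theorems, $X$ is any $C^\infty$ map from an open set $G\subset\mathbb R^m$ into a Hilbert space.

**Theorem 2.4.** *Let $Q_1,Q_2,\dots$ be orthogonal projections with decreasing ranges. For almost every $t\in G$, and all $l\in\mathbb N$ and $\varepsilon\in(0,1)$, there is $C$ such that*

$$\|Q_\alpha D^lX(t)\|\le C\,\|Q_\alpha X(t)\|^{1-\varepsilon}\qquad\forall\alpha\in\mathbb N .$$

*Proof.* It suffices to consider one closed cube $G_0\subset G$, one $l$, and one small $\varepsilon$, and to prove the exponent $1-(l+1)\varepsilon$. Choose $\nu$ with $(\nu+1-l)\varepsilon\ge2$.

For $\lambda=2^{-i}$, divide $G_0$ into congruent cubes $\omega$ of side $\rho\approx\lambda^\varepsilon$. If $i$ is large, the Taylor polynomial $P$ of degree $\nu$ at the centre of $\omega$ satisfies

$$\|D^{l'}(X-P)\|\le\lambda\quad\text{on }\omega,\qquad 0\le l'\le l. \tag{2.4}$$

Call $\alpha$ *large* on $\omega$ if $\max_\omega\|Q_\alpha P\|>\lambda^{1-\varepsilon}$. If $\alpha$ is not large, then (2.1) and (2.4) give

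$$\|Q_\alpha D^lX\|\le C\lambda^{1-(l+1)\varepsilon}\quad\text{on }\omega. \tag{2.5}$$

If $\alpha$ is large, then $\omega\cap\{\|Q_\alpha P\|\le2\lambda\}$ has measure at most $C\lambda^{\varepsilon/\nu}|\omega|$ by (2.2). These sets increase with $\alpha$, so their union over all large $\alpha$ obeys the same bound.

The bounds are summable over $\omega$ and $i$. By the Borel–Cantelli lemma, almost every $t$ avoids these unions for all large $i$. For such $t$ and $i$, the inequality $\|Q_\alpha X(t)\|\le\lambda$ implies that $\alpha$ is not large, so (2.5) holds at $t$.

If $\|Q_\alpha X(t)\|$ is small and positive, we take the smallest admissible dyadic $\lambda$. If it is zero, we let $\lambda\to0$. If it is bounded below, the claim is trivial. □

The second theorem will be applied to the elements of all meshes at once. An individual element may now be exceptional, but the sum over the elements is still controlled.

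**Theorem 2.5.** *Let $(Q_K)_{K\in\mathcal K}$ be countably many linear contractions into Hilbert spaces. Suppose that for every compact $G_0\subset G$ and every $\lambda>0$, only finitely many $K$ satisfy $\max_{G_0}\|Q_KX\|>\lambda$. Put*

$$N(\lambda,t)=\#\{K:\ \|Q_KX(t)\|>\lambda\}.$$

*For almost every $t\in G$ and all $\varepsilon\in(0,1)$ there is $C$ such that*

$$\sum_{K\in\mathcal M}\|Q_KDX(t)\|\le C\lambda^{1-\varepsilon}\big(\#\mathcal M+N(\lambda,t)\big)$$

*for all $\lambda>0$ and all finite sets $\mathcal M\subset\{K:\|Q_KX(t)\|\le\lambda\}$.*

*Proof.* We use the cubes, the polynomials and the notion of a large index from the previous proof, with $l=1$. The number $L$ of large indices on $\omega$ is finite by (2.4) and the hypothesis. Assume $L>0$ and define on $\omega$

$$A_0=\sum_{K\text{ large}}\mathbf 1_{\{\|Q_KP\|\le2\lambda\}},\qquad A_1=\sum_{K\text{ large}}\mathbf 1_{\{\|Q_KP\|\le2\lambda\}}\|Q_KDP\| .$$

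By (2.2) and (2.3), their mean values are at most $CL\lambda^{\varepsilon/\nu}$ and $CL\lambda^{1-\varepsilon}$. Chebyshev's inequality shows that

$$A_0(t)\le L/2,\qquad A_1(t)\le L\lambda^{1-2\varepsilon}$$

outside a set of measure at most $C\lambda^{\varepsilon/\nu}|\omega|$. By Borel–Cantelli, almost every $t$ satisfies both inequalities for all small dyadic $\lambda$.

By the first inequality and (2.4), at least $L/2$ indices satisfy $\|Q_KX(t)\|>\lambda$. Thus $L\le2N(\lambda,t)$. The large indices in $\mathcal M$ therefore contribute at most

$$A_1(t)+\lambda\#\mathcal M\le2\lambda^{1-2\varepsilon}N(\lambda,t)+\lambda\#\mathcal M .$$

Every other index contributes at most $C\lambda^{1-2\varepsilon}$ by (2.5), which also settles the case $L=0$.

Since $N(\cdot,t)$ is nonincreasing, other small $\lambda$ can be rounded up to dyadic values. For $\lambda$ bounded below the claim is trivial. □

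## 3. Application to the abstract problem

### 3.1. Error estimates for the reduced functional

Let $Q_h$ be the orthogonal projection onto $\mathcal Y_h^\perp$. We set $W=X_h-X$ and

$$\mu_{I,m}(u)=\sum_{l=0}^m\|Q_hD_I^lX(u)\|,\qquad \theta_h=\max_{u\in U_{ad}}\sum_{l=0}^3\|Q_hD^lX(u)\| .$$

Estimate (3.3) below is the usual dual-weighted residual representation, cf. [3].

**Lemma 3.1.** *There is $\theta_0>0$ such that, if $\theta_h\le\theta_0$, the following hold on $U_{ad}$ for all $I$, all $i$ and $m\le3$:*

$$\|D_I^mW\|\lesssim\mu_{I,m},\qquad\|D_I^m(f_h-f)\|\lesssim\mu_{I,m}^2, \tag{3.1}$$

$$\|W\|\lesssim\|R_h\|,\qquad\|\partial_iR_h\|\lesssim\|W\|+\|\partial_iW\|, \tag{3.2}$$

$$|\partial_i(f_h-f)+\langle R_h,\partial_iX\rangle|\lesssim\|W\|^2. \tag{3.3}$$

*Proof.* The graph of $X$ is compact. Hence the finitely many derivatives of $\mathcal L$ used below are bounded on a neighbourhood of it. Céa's argument, applied first to the state and then to the adjoint state, gives $\|W\|\lesssim\|Q_hX\|$.

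The operator $\mathcal L_{xx}$ has a vanishing $pp$-block and the off-diagonal blocks $-E_y$ and $-E_y^*$. Since $E_y$ is coercive, $\mathcal L_{xx}$ satisfies uniform inf-sup conditions on $\mathcal Y$ and $\mathcal Y_h$. In particular, every $Z\in\mathcal Y$ satisfies

$$\|Z\|\lesssim\|Q_hZ\|+\|\mathcal L_{xx}(X_h,u)Z\|_{\mathcal Y_h^*}. \tag{3.4}$$

Put $\Phi(w,u)=\mathcal L_x(X(u)+w,u)$, so that $R_h=\Phi(W,u)$. Because $\Phi(0,\cdot)=0$, all pure $u$-derivatives of $\Phi$ are $O(\|w\|)$. As long as the lower derivatives of $W$ are bounded, the chain rule therefore gives

$$D_I^mR_h=\mathcal L_{xx}(X_h,u)D_I^mW+O\Big(\sum_{l<m}\|D_I^lW\|\Big),\qquad m\ge1 .$$

The left-hand side vanishes on $\mathcal Y_h$, and $Q_hW=-Q_hX$. Now (3.4) and induction prove the first part of (3.1). The second part follows by differentiating

$$f_h-f=\int_0^1(1-s)\,\mathcal L_{xx}(X+sW,u)[W,W]\,ds .$$

The case $m=1$ above and the expansion $R_h=\mathcal L_{xx}(X,u)W+O(\|W\|^2)$ give (3.2). Finally,

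$$\partial_i(f_h-f)=\mathcal L_{u_ix}(X,u)W+O(\|W\|^2),\qquad\mathcal L_{xx}\partial_iX+\mathcal L_{xu_i}=0 .$$

Together with the expansion of $R_h$, this proves (3.3). □

In particular, $\|f_h-f\|_{C^3}\lesssim\theta_h^2$, and $R_h$ is Lipschitz continuous uniformly in $h$. Since $R_h$ vanishes on $\mathcal Y_h$, we also obtain

$$|(f_h-f)'(u)|\lesssim\theta_h\|R_h(u)\|. \tag{3.5}$$

### 3.2. Main result

For a discrete stationary point $u_h$ we write

$$r=\|R_h(u_h)\|,\qquad r_{z,i}=\|E_y(y_h,u_h)\,\partial_iy_h(u_h)+E_{u_i}(y_h,u_h)\|_{Y^*}.$$

The latter are the residuals of [1, Assumption 5].

**Theorem 3.2.** *Let Assumption 1 hold, and fix a nested sequence $(Y_h)$ with dense union. Replace $j(u)$ by $j(u)-a\cdot u$. Then almost every $a\in\mathbb R^n$ has the following property.*

*For all but finitely many $h$, every discrete stationary point $u_h$ has a stationary point $\bar u$ of* (P) *in the same face such that, for every $\varepsilon\in(0,1)$,*

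$$|\bar u-u_h|+\|D_I^2f(\bar u)-D_I^2f_h(u_h)\|\lesssim r^{2-\varepsilon},\qquad r_{z,i}\lesssim r^{1-\varepsilon}\quad(i\in I).$$

*Moreover, $\bar u$ satisfies SSC if and only if $u_h$ satisfies the discrete SSC.*

*Proof.* The maps $X$ and $X_h$ do not depend on $a$. Let $f_0$ be the reduced functional for $a=0$.

On each face $F$ with $I\ne\emptyset$, Theorem 2.4 applied to $X|_F$ and $(Q_h)$ excludes a null set. If a point of this set is stationary, then $a_I$ lies in its image under the smooth map $D_If_0$, which is again a null set. We discard these $a$ and those excluded by Lemma 2.1. At every stationary point $\bar u$ we then have

$$\mu_{I,2}(\bar u)\lesssim e^{1-\varepsilon},\qquad e:=\|Q_hX(\bar u)\| .$$

The projections $Q_h$ tend to zero uniformly on compact sets, so $\theta_h\to0$. Lemma 2.2 provides $\bar u$ and the statement on SSC. With (3.1) it also gives

$$d:=|\bar u-u_h|\lesssim e^{2-2\varepsilon}.$$

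By (3.2),

$$e\le\|X(\bar u)-X_h(u_h)\|\lesssim d+r\lesssim e^{2-2\varepsilon}+r .$$

We may assume $\varepsilon<1/2$. Since $e\to0$, it follows that $e\lesssim r$.

By (3.1), the error in the Hessian is $\lesssim\mu_{I,2}(\bar u)^2+d$. By (3.1) and (3.2), $r_{z,i}\le\|\partial_iR_h(u_h)\|\lesssim\mu_{I,1}(\bar u)+d$ for $i\in I$. Renaming $\varepsilon$ finishes the proof. □

**Remark 3.3.** The theorem is false for $\varepsilon=0$. Take $Y=\ell^2$, $U_{ad}=[1,2]$, $E(y,u)=y-(e^{-lu})_{l\ge1}$, $g=\frac12\|y\|^2$ and $j=0$. Let $Y_h$ be spanned by the first $m$ unit vectors. Then $f-f_h=\frac12\sum_{l>m}e^{-2lu}$. For all $a$ in an interval the solution is interior, and

$$r\approx e^{-m\bar u},\qquad|\bar u-u_h|\approx m\,e^{-2m\bar u}\approx r^2|\log r| .$$

## 4. Application to a parameter optimization problem

We now turn to (1.1). The mesh may depend on the data in any way, and we perturb the measurement $y_d$ instead of the cost $j$.

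**Assumption 2.** *$\Omega\subset\mathbb R^2$ is a bounded Lipschitz polygon with a conforming triangulation $T_0$. The disjoint open sets $\Omega_1,\dots,\Omega_n$ partition $\Omega$ up to edges and are interiors of unions of triangles of $T_0$. We have $q,y_d\in L^2(\Omega)$, and $q$ does not vanish almost everywhere on any $\Omega_i$. Moreover, $u_a>0$ and $j$ is smooth.*

The choice $j=0$ is allowed.

### 4.1. Discretization and residuals

Let $\mathbb T$ be the set of all conforming refinements of $T_0$ by newest vertex bisection, and let $\mathcal K$ be the set of all their closed triangles. We put $h_K=|K|^{1/2}$. The space $Y=H^1_0(\Omega)$ carries the norm $\|\nabla\cdot\|_{L^2}$, and $Y_T\subset Y$ is the Lagrange space of fixed degree $k\ge1$. We write the index $T$ in place of $h$.

With $(y_T,p_T)=X_T(u)$, the indicators are

$$\begin{aligned}\eta_K(u)^2={}&h_K^2\|q+u\Delta y_T\|_{L^2(K)}^2+h_K\|[u\partial_\nu y_T]\|^2_{L^2(\partial K\cap\Omega)}\\&+h_K^2\|y_T-y_d+u\Delta p_T\|_{L^2(K)}^2+h_K\|[u\partial_\nu p_T]\|^2_{L^2(\partial K\cap\Omega)} .\end{aligned}$$

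We set $\eta_T^2=\sum_{K\in T}\eta_K^2$ and $\tau_T=\max_{K\in T}\eta_K$.

The standard properties of residual estimators [6] hold uniformly in $u$. Reliability and inverse estimates give

$$\|R_T(u)\|\lesssim\eta_T(u),\qquad|\eta_T(u)-\eta_T(u')|\lesssim|u-u'|. \tag{4.1}$$

If $T'$ refines $T$, then quasi-monotonicity, stability and discrete reliability give

$$\eta_{T'}\lesssim\eta_T\lesssim\eta_{T'}+\Big(\sum_{K\in T\setminus T'}\eta_K^2\Big)^{1/2}. \tag{4.2}$$

For a function or a pair of functions $x$, let

$$e_K(x)=\min_{P}\|\nabla(x-P)\|_{L^2(K)},$$

where $P$ runs over the polynomials of degree at most $k$. Then $e_K(x)=\|Q_Kx\|$ for a linear contraction $Q_K$, and $e_{K'}\le e_K$ if $K'\subset K$.

Veeser [17] constructs an interpolant $\Pi x\in\mathcal Y_T$ with

$$\|\nabla(x-\Pi x)\|_{L^2(K)}\lesssim\sum_{K'\cap K\ne\emptyset}e_{K'}(x).$$

The usual local residual bound, applied to $x-\Pi x$, therefore yields

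$$|\langle R_T(u),x\rangle|\lesssim\tau_T(u)\sum_{K\in T}e_K(x). \tag{4.3}$$

Finally, there is $\sigma>2$ such that $-\operatorname{div}(u\nabla\cdot):W_0^{1,\sigma}\to W^{-1,\sigma}$ is an isomorphism, uniformly in $u\in U_{ad}$; see [8]. With $\vartheta=1-2/\sigma$, Hölder's inequality gives

$$e_K(X(u))\lesssim h_K^\vartheta. \tag{4.4}$$

### 4.2. Local errors

We first show that small indicators force small local errors. The proof adapts the duality argument used for pointwise estimates in [14].

**Lemma 4.1.** *If $\tau_T(u)\le\tau\le1/2$ and $\#T\,\tau^2\le1$, then $e_K(X(u))\lesssim\tau|\log\tau|$ for all $K\in T$.*

*Proof. Step 1.* Let $\zeta\in Y$ solve

$$-\operatorname{div}(u\nabla\zeta)=\varphi-\operatorname{div}F,\qquad\|\varphi\|_{L^2}+\|F\|_{L^2}\lesssim1,\quad\|F\|_{L^\sigma}\lesssim\tau^{-1}.$$

Assume that $F$ is supported in a triangle $K_0\in T$ with $h_{K_0}^\vartheta\gtrsim\tau$. We claim that

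$$\sum_{K\in T}e_K(\zeta)\lesssim|\log\tau|. \tag{4.5}$$

Let $V$ be the set of vertices of $T_0$, and put $\Sigma=V\cup K_0$ and $\rho=\tau^{2/\vartheta}$. Only boundedly many triangles touch $\Sigma$, and each contributes $O(1)$. By shape regularity, every other triangle satisfies $\operatorname{dist}(K,V)\gtrsim h_K$ and $\operatorname{dist}(K,K_0)\gtrsim h_{K_0}\gtrsim\rho$.

Those with $\operatorname{dist}(K,V)\le\rho$ lie in the $C\rho$-neighbourhood of $V$. By the inequalities of Cauchy–Schwarz and Hölder, they contribute at most

$$C(\#T)^{1/2}\rho^\vartheta\|\nabla\zeta\|_{L^\sigma}\lesssim\tau^{-1}\tau^2\tau^{-1}=1 .$$

We cover the remaining triangles by discs $B$ of radius $r_B=c\operatorname{dist}(x_B,\Sigma)$, where $x_B$ is the centre and $c$ is small. Each centre lies within $Cr_B$ of $V$ or of a fixed point of $K_0$. So boundedly many discs suffice at each dyadic scale, and $O(|\log\tau|)$ discs suffice in total.

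The doubled disc $2B$ avoids $\Sigma$ and meets at most one edge of $T_0$. It thus contains at most one straight interface or one straight piece of $\partial\Omega$. Tangential difference quotients give

$$\|D^2\zeta\|_{L^2(B\cap\Omega_i)}\lesssim r_B^{-1}\|\nabla\zeta\|_{L^2}+\|\varphi\|_{L^2},$$

and hence $\|D^2\zeta\|_{L^1(B\cap\Omega_i)}\lesssim1$. The planar Sobolev–Poincaré inequality gives $e_K(\zeta)\lesssim\|D^2\zeta\|_{L^1(K)}$. Summation proves (4.5). For $F=0$ the same argument works with $\Sigma=V$.

*Step 2.* Let $v$ be $y(u)$ or $p(u)$, let $v_T$ be its discrete counterpart, and suppose $e:=e_{K_0}(v)>\tau$. With the best approximating polynomial $P$, put

$$F=e^{-1}\chi_{K_0}\nabla(v-P),\qquad\varphi=0 .$$

Inverse estimates give $\|\nabla P\|_{L^\sigma(K_0)}\lesssim\|\nabla v\|_{L^\sigma}$. Together with (4.4), this shows that Step 1 applies. Since $F$ is orthogonal to the gradients of polynomials of degree at most $k$,

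$$e=\int_\Omega F\cdot\nabla(v-v_T)=\int_\Omega u\nabla\zeta\cdot\nabla(v-v_T).$$

For the state, this is the state residual tested with $\zeta$. For the adjoint state, it is the adjoint residual tested with $\zeta$, plus $(y-y_T,\zeta)_{L^2}$. The last term is the state residual tested with the solution for the data $\varphi=\zeta$, $F=0$. In both cases (4.3) and (4.5) prove the claim. □

### 4.3. Regular measurements

Choose $\phi_i,\psi_i\in C_c^\infty(\Omega_i)$ with disjoint supports and $\int q\phi_i=\int q\psi_i=1$. Define the $(2n+1)$-dimensional space

$$\mathcal Z=\operatorname{span}\{\Delta\phi_i,\ \Delta\psi_i\ (i=1,\dots,n),\ e^{x_1}\}.$$

**Definition 4.2.** *The measurement $y_d$ is* regular *if the following hold.*

(i) *On no $K\in\mathcal K$ is $y_d$ a polynomial.*

(ii) *All stationary points are nondegenerate, and the global solution is unique.*

(iii) *Let $\bar u$ be stationary, $i\in I$ and $\varepsilon\in(0,1)$. Put $N(\lambda)=\#\{K\in\mathcal K:e_K(X(\bar u))>\lambda\}$. Then*

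$$\sum_{K\in\mathcal M}e_K(\partial_iX(\bar u))\lesssim\lambda^{1-\varepsilon}\big(\#\mathcal M+N(\lambda)\big)$$

*for all $\lambda>0$ and all finite $\mathcal M\subset\{K:e_K(X(\bar u))\le\lambda\}$.*

**Lemma 4.3.** *For every $y_d^0\in L^2(\Omega)$, Lebesgue-almost every element of $y_d^0+\mathcal Z$ is regular.*

This is the meaning of "almost every measurement"; it is prevalence in the sense of [9]. The elements of $\mathcal Z$ are smooth, so the result does not rely on roughening the data.

*Proof.* Write

$$y_d=y_d^0+c\,e^{x_1}+\sum_l\big(a_l\Delta\phi_l+b_l\Delta(\phi_l-\psi_l)\big).$$

For each $K$, condition (i) fails at most on a proper affine subspace of the parameters $(a,b,c)$.

The state equation gives $(y(u),\Delta\phi_l)_{L^2}=(y(u),\Delta\psi_l)_{L^2}=-1/u_l$. Up to an additive constant in $f$, we obtain

$$f(u)=f_0(u,c)+\sum_l\frac{a_l}{u_l},\qquad p(u)=p_0(u,c)+\sum_l\frac{a_l\phi_l+b_l(\phi_l-\psi_l)}{u_l},$$

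where $f_0$ and $p_0$ belong to $a=b=0$. The parameters violating (ii) form a $\sigma$-compact set. For fixed $(b,c)$ its section is a null set, by Lemma 2.1 in the variables $1/u_l$. Hence (ii) holds almost everywhere.

For (iii), fix a face with $I\ne\emptyset$. Stationarity there requires $a_l=u_l^2\partial_lf_0(u,c)$ for $l\in I$. We use these equations to define $a_I$ as a function of

$$t=\big(u_I,(a_l)_{l\notin I},b,c\big),$$

which ranges over an open subset of $\mathbb R^{2n+1}$. Let $\tilde X(t)$ be the pair of state and adjoint state for the control and measurement determined by $t$.

By (4.4), Theorem 2.5 applies to $\tilde X$. The smooth map $t\mapsto(a,b,c)$ takes its exceptional set to a null set. It remains to prove $e_K(\partial_iX(u))\lesssim\|Q_KD\tilde X(t)\|$ uniformly in $K$. We have

$$\frac{\partial\tilde X}{\partial u_i}=\partial_iX(u)+\sum_{l\in I}\frac{\partial a_l}{\partial u_i}\frac{(0,\phi_l)}{u_l},\qquad\frac{\partial\tilde X}{\partial b_l}=\frac{(0,\phi_l-\psi_l)}{u_l}.$$

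So it suffices to show $e_K(\phi_l)\lesssim e_K(\phi_l-\psi_l)$.

This is clear if $K$ misses one of the two supports. Only finitely many $K$ meet both, and each of them contains an open set outside both supports. If $e_K(\phi_l-\psi_l)=0$ for such a $K$, then $\phi_l-\psi_l$ is the zero polynomial on $K$, and so $e_K(\phi_l)=0$. □

For regular $y_d$ we have $\eta_K\ge h_K\operatorname{dist}_{L^2(K)}(y_d,\mathcal P_k)>0$. Only finitely many triangles in $\mathcal K$ exceed a given size. Hence a small $\tau_T(u)$ forces a small mesh width, and

$$\theta_T\to0\quad\text{as }\tau_T(u)\to0,\ \text{ uniformly in }T\text{ and }u. \tag{4.6}$$

### 4.4. Error estimate on arbitrary meshes

**Lemma 4.4.** *Let $y_d$ be regular and $\bar u$ stationary. Let $u\in U_{ad}$ and $d=|u-\bar u|$. If $\theta_T\le\theta_0$, $\tau_T(u)\le\tau\le1/2$ and $\#T\,\tau^2\le1$, then*

$$|D_I(f_T-f)(\bar u)|\lesssim\tau^{-\varepsilon}\big(\#T\,\tau^2+d^2\big)+\theta_T\,d .$$

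*Proof.* Let $i\in I$ and $z=\partial_iX(\bar u)$. The functional $R_T(\bar u)-R_T(u)$ has norm $\lesssim d$ and vanishes on $\mathcal Y_T$. From (3.2), (3.3), (4.1) and (4.3) we obtain

$$|\partial_i(f_T-f)(\bar u)|\lesssim\tau\sum_{K\in T}e_K(z)+\theta_Td+\#T\,\tau^2+d^2. \tag{4.7}$$

By Lemma 4.1 there is $\lambda\approx\tau|\log\tau|$ such that $e_K(X(u))\le\lambda/2$ for all $K\in T$, and hence for all their descendants. Call an element of $T$ or a descendant *bad* if $e_K(X(\bar u))>\lambda$. On a bad triangle,

$$\|\nabla(X(u)-X(\bar u))\|_{L^2(K)}>\lambda/2 .$$

Thus a non-overlapping family contains at most $Cd^2\lambda^{-2}$ bad triangles. By (4.4), bad triangles occur in only $O(|\log\tau|)$ generations. All other triangles counted by $N(\lambda)$ are proper ancestors of elements of $T$, and there are fewer than $\#T$ of these. Therefore

$$N(\lambda)\lesssim\#T+d^2\lambda^{-2}|\log\tau| .$$

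Condition (iii) now gives

$$\tau\sum_{K\in T\text{ not bad}}e_K(z)\lesssim\tau^{2-\varepsilon}|\log\tau|\,\#T+\tau^{-\varepsilon}d^2 .$$

For the bad elements, the Cauchy–Schwarz inequality gives

$$\tau\sum_{K\in T\text{ bad}}e_K(z)\lesssim\tau\,\frac d\lambda\Big(\sum_{K\in T}e_K(z)^2\Big)^{1/2}\lesssim\theta_Td .$$

We insert both bounds into (4.7) and rename $\varepsilon$. □

**Theorem 4.5.** *Let Assumption 2 hold, let $y_d$ be regular, and let $\varepsilon\in(0,1)$. There is $C$ such that for every $T\in\mathbb T$ and every discrete stationary point $u_T$, the nearest stationary point $\bar u$ of* (P) *satisfies*

$$|\bar u-u_T|\le C\,\#T\,\Big(\max_{K\in T}\eta_K(u_T)\Big)^{2-\varepsilon}.$$

*If the maximum is small enough, then $\bar u$ satisfies SSC if and only if $u_T$ satisfies the discrete SSC.*

If the indicators are equidistributed, that is $\#T\,\tau_T^2\approx\eta_T^2$, the right-hand side is of order $\eta_T^2\tau_T^{-\varepsilon}$.

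*Proof.* Put $\tau=\tau_T(u_T)$ and $d=|\bar u-u_T|$. For small $\tau$, (4.6) and Lemma 2.2 give the statement on SSC and $d\lesssim|D_I(f_T-f)(\bar u)|$.

Since $U_{ad}$ is bounded, it suffices to prove the estimate when $\#T\,\tau^2$ is small. By (3.5) and (4.1),

$$d\lesssim\theta_T\big(\eta_T(u_T)+d\big),$$

so $d^2\lesssim\#T\,\tau^2$. Lemma 4.4 with $u=u_T$ now yields $d\lesssim\#T\,\tau^{2-\varepsilon}+\theta_Td$, and the last term can be absorbed. □

### 4.5. An adaptive method

Refinement according to the local contributions to $r_y$ and $r_p$ is proposed in [1, Section 1.2]. We analyse a version of it with thresholds.

Fix an even number $\ell_0$ with the following property: after $\ell_0$ uniform bisections of a triangle $K$, no nonzero polynomial of degree at most $k$ is $L^2$-orthogonal to all finite element functions supported in $K$. Such a number exists by density, and by affine equivalence it does not depend on $K$.

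**Algorithm.** Choose $u^1\in U_{ad}$. For $m=1,2,\dots$:

1. Start from $T_{m-1}$. Mark all $K$ with $\eta_K(u^m)>\tau_m:=2^{-m}$. Bisect these triangles and their edge neighbours $\ell_0$ times, and restore conformity. Repeat until nothing is marked, and call the result $T_m$.
2. Compute a stationary point $u^{m+1}$ of the discrete problem on $T_m$.

The marking uses no sensitivities and no further dual problems. The bound on $\#T_m$ below relies on established arguments, cf. [6, 13], and on their use for maximum marking in [7, 12]. The new point is the rate for the control.

**Lemma 4.6.** *Step 1 terminates. In total it marks at most $C\tau_m^{-2}\eta_{T_{m-1}}(u^m)^2$ elements.*

*Proof.* Let $T^0,T^1,\dots$ be the meshes in this step, with Galerkin solutions $X_l=(y_l,p_l)$, and put $\eta=\eta_{T^0}(u^m)$. Define

$$\operatorname{osc}_K^2=h_K^2\big(\operatorname{dist}_{L^2(K)}(q,\mathcal P_k)^2+\operatorname{dist}_{L^2(K)}(y_d,\mathcal P_k)^2\big)\le\eta_K^2 .$$

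By the choice of $\ell_0$, the new finite element functions can serve as element and edge bubbles. This gives the discrete lower bound, as in [13]:

$$\sum_{K\in T^l\text{ marked}}\eta_K^2\lesssim\|X_{l+1}-X_l\|^2+\sum_{K\in T^l\setminus T^{l+1}}\operatorname{osc}_K^2 .$$

It suffices to bound the sum over $l$ of the right-hand side by $C\eta^2$.

Each bisection at least halves the squared oscillation, so the oscillation terms sum to at most $2\eta^2$. Galerkin orthogonality gives $\sum_l\|y_{l+1}-y_l\|^2\lesssim\eta^2$.

Let $P_l$ be the Ritz projections, and let $A:Y\to Y$ be the solution operator of $-\operatorname{div}(u^m\nabla\cdot)$. With $(y,p)=X(u^m)$ we have

$$p_{l+1}-p_l=(P_{l+1}-P_l)p+(P_{l+1}-P_l)A(y_l-y)+P_{l+1}A(y_{l+1}-y_l).$$

The squared norms of the first and third terms sum to $O(\eta^2)$. The eigenvalues of $A$ decay like $1/i$, so $A$ is a Hilbert–Schmidt operator. In the energy norm, $\sum_l\|(P_{l+1}-P_l)A\|^2\le\|A\|_{HS}^2$. Since $\|y_l-y\|\lesssim\eta$, the second term is bounded in the same way. □

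**Theorem 4.7.** *Let Assumption 2 hold and let $y_d$ be regular. Suppose that $u^m\to\bar u$. If step 2 computes global solutions, this is automatic and $\bar u$ is the global solution of* (P).

*Let $s>0$ be such that for every $M\ge\#T_0$ some $T\in\mathbb T$ satisfies $\#T\le M$ and $\eta_T(\bar u)\lesssim M^{-s}$. Then for every $\varepsilon>0$,*

$$|\bar u-u^{m+1}|\lesssim(\#T_m)^{-2s+\varepsilon}.$$

For example, if quadratic elements achieve $s=1$, the control converges with rate $2-\varepsilon$, whereas (1.2) gives the rate $1$.

*Proof.* By (4.6), $\theta_m:=\theta_{T_m}\to0$, so $f_{T_m}\to f$ in $C^2$. Hence $\bar u$ is stationary, and global discrete solutions converge to the unique global solution. Put

$$d_m=|u^m-\bar u|,\qquad\gamma=\frac2{1+2s},\qquad\delta_m=\tau_m^{s\gamma},$$

so that $\delta_m^2=\tau_m^{2-\gamma}$. We may assume that $m$ is large.

Choose $T^*$ with $\#T^*\le\tau_m^{-\gamma}$ and $\eta_{T^*}(\bar u)\lesssim\delta_m$. The overlay $T'$ of $T_m$ and $T^*$ satisfies $\#(T_m\setminus T')\le\#T^*$. From (4.2) and (4.1) we obtain

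$$\eta_{T_m}(u^m)\lesssim\eta_{T^*}(u^m)+(\#T^*)^{1/2}\tau_m\lesssim\delta_m+d_m .$$

Lemma 2.2, (3.5) and (4.1) then give $d_{m+1}\lesssim\theta_m(\delta_m+d_m)$. Since $\theta_m\to0$ and $\delta_{m+1}/\delta_m$ is constant, induction shows $d_m\lesssim\delta_m$.

Consequently $\eta_{T_m}(u^{m+1})\lesssim\delta_m$. By Lemma 4.6, stage $m+1$ marks $O(\tau_m^{-\gamma})$ elements. For newest vertex bisection, the number of new elements is bounded by a multiple of the total number of marked elements [10]. Therefore

$$\#T_m\lesssim\tau_m^{-\gamma},\qquad\#T_m\,\tau_m^2\lesssim\delta_m^2 .$$

Lemma 2.2 and Lemma 4.4 with $u=u^m$ now yield

$$d_{m+1}\lesssim\tau_m^{-\varepsilon}\delta_m^2+\theta_md_m .$$

A second induction gives $d_{m+1}\lesssim\tau_m^{2s\gamma-\varepsilon}$. Since $\tau_m\lesssim(\#T_m)^{-1/\gamma}$, the claim follows after renaming $\varepsilon$. □

### 4.6. An exceptional example

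The exceptional sets in Theorems 3.2 and 4.5 cannot be removed.

**Proposition 4.8.** *Let $k\ge2$. There are data satisfying Assumption 2, with $f$ strongly convex, such that for no $\varepsilon>0$ does an estimate*

$$|\bar u-u_T|\le C\,\#T\,\eta_T(u_T)^{1+\varepsilon}$$

*hold along the uniform refinements of $T_0$.*

*Proof.* Let $\Omega_1$ and $\Omega_2$ be the left and right halves of $\Omega=(0,1)^2$, with interface $\Gamma$. Put $U_{ad}=[1/2,2]^2$ and $\bar u=(1,1)$. Let $T_0$ be the criss-cross mesh on $8\times8$ squares, with the sides of the squares as refinement edges. Its uniform refinements include the criss-cross meshes $T^{(l)}$ of width $2^{-3-l}$.

The spaces $\mathcal C_l=Y_{T^{(l)}}\cap C_c^1(\Omega)$ lie in $H^2(\Omega)$. Their union is dense in $Y$, because they contain the Zwart–Powell splines supported in $\Omega$; see [4]. Choose $\bar y\in\mathcal C_0$ with $\bar y|_\Gamma\not\equiv0$, and put $q=-\Delta\bar y$. By unique continuation, $q$ vanishes on neither half.

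The sensitivity $z=\partial_1y(\bar u)$ solves

$$\int_\Omega\nabla z\cdot\nabla v=-\int_{\Omega_1}\nabla\bar y\cdot\nabla v\qquad\forall v\in Y. \tag{4.8}$$

It belongs to no $Y_T$. Otherwise $z|_{\Omega_2}$ would be a harmonic polynomial vanishing on two parallel lines, and hence zero. Testing (4.8) with the even reflection of $(z+\bar y)|_{\Omega_1}$ would then give $z=-\bar y$ on $\Omega_1$, and so $\bar y|_\Gamma=0$.

Let $z_l$ be the Ritz projection of $z$ on $T^{(l)}$. By density, we can choose $l_1<l_2<\dots$ and $v_m\in\mathcal C_{l_{m+1}}$ with

$$\|\Delta v_m\|_{L^2}=1,\qquad c_m:=\Big|\int_\Omega\nabla(z-z_{l_m})\cdot\nabla v_m\Big|>0 .$$

Next choose $\beta_m\in(0,2^{-m})$ successively so small that

$$\sum_{i>m}\beta_i\le\frac{\min(1,c_m)}{m}\,\beta_m,\qquad c_m\ge m\,\#T^{(l_m)}\beta_m^{1/m}.$$

Put $\bar p=\sum_m\beta_mv_m$ and $y_d=\bar y+\Delta\bar p$. Then $X(\bar u)=(\bar y,\bar p)$. Take $j(u)=\frac\kappa2|u-u_d|^2$, with $\kappa$ so large that $f$ and all $f_T$ are uniformly strongly convex, and with $u_d$ such that $f'(\bar u)=0$.

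Consider $T=T^{(l_m)}$ for large $m$. At $\bar u$, the state $\bar y$ and the functions $v_i$ with $i<m$ are reproduced exactly and contribute nothing to the indicators. Hence $\eta_T(\bar u)\lesssim\beta_m$ and $|f_T'(\bar u)|\lesssim\beta_m$. On the other hand, (4.8) gives

$$|\partial_1f_T(\bar u)|=\Big|\int_\Omega\nabla(z-z_{l_m})\cdot\nabla\bar p\Big|\ge c_m\beta_m/2 .$$

Since $|\bar u-u_T|\approx|f_T'(\bar u)|$, we conclude from (4.1) that $\eta_T(u_T)\lesssim\beta_m$, while

$$|\bar u-u_T|\gtrsim c_m\beta_m\ge m\,\#T\,\beta_m^{1+1/m}.$$

Letting $m\to\infty$ proves the claim. □
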